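# The Optimal Order of Prediction-Correction in Score-Based Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reverse process of a diffusion model should start from the noised data distribution $p_{T_1}$. One can approximate this distribution by *(i)* taking the forward time $T_1$ large, or *(ii)* spending score evaluations at time $T_1$ on a corrector, as proposed by Pedrotti, Maas and Mondelli. We determine the best possible exchange rate between these two resources. For norm-subgaussian data and a budget of $N$ evaluations of a score with $L^2$ error $\varepsilon$, the minimax error for large $T_1$ is of order $e^{-\ell_d(N)T_1}+\varepsilon$, both in total variation and in Wasserstein distance. The integer $\ell_d(N)$ equals $4N$ in every dimension $d\ge N$, and it equals $(N+1)^2$ in dimension one. In the remaining cases we determine it within a factor of four; for fixed $d$ it grows like $N^{1+1/d}$. The lower bounds cover all adaptive randomized algorithms, while the upper bounds use one round of parallel queries. With exact scores, the order $4N$ is attained with dimension-free constants, and we give an explicit lower bound valid for every budget and dimension.

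## 1 Introduction

A score-based generative model perturbs the data with noise up to a time $T_1$, learns the score of the perturbed laws $p_t$, and then runs the dynamics backwards [2]. Since $p_{T_1}$ is unknown, the reverse process is usually started from a Gaussian. The resulting error is of order $e^{-T_1}$, so the standard analyses take $T_1\approx\log(1/\delta)$ to reach accuracy $\delta$ [3, 4]. The score must then be learned on an ever longer interval.

Pedrotti, Maas and Mondelli [1] showed that computation can replace forward time. They first sample approximately from $p_{T_1}$ by a Langevin algorithm driven by the estimated score at time $T_1$, and only then start the reverse process. For norm-subgaussian data, a horizon independent of $\delta$ suffices, at the price of about $d/\delta^2$ corrector steps. Their analysis includes a trade-off between $T_1$ and the length of the corrector, but it does not say how good such a trade-off can be. We ask how much forward time $N$ score evaluations are worth, when they are used in the best possible way.

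**Main contribution.** We show that $N$ evaluations multiply the effective forward time by an integer $\ell_d(N)$, and by no more (Theorem 4.1). We prove that
$$\ell_d(N)=4N\quad(d\ge N),\qquad \ell_1(N)=(N+1)^2,\qquad \ell_d(N)\asymp_d N^{1+1/d}.$$
Thus a single evaluation reduces the error from $e^{-T_1}$ to $e^{-4T_1}$. In high dimension each further evaluation adds exactly four to the exponent, whereas in fixed dimension the exponent grows faster than linearly.

We then turn to exact scores (Theorem 4.2). The order $4N$ is achieved with constants independent of $d$. A family of finitely supported targets shows that it cannot be improved for $d\ge N$, even if unnormalized densities are available. The same family gives an explicit lower bound in every dimension, which also applies in the regime of [1], where $T_1$ is fixed and $N$ grows.

**Paper organization.** Section 2 reviews earlier work, and Section 3 fixes the setting. Section 4 states the results and explains the arguments. Section 5 draws consequences for the two-stage sampler, and Section 6 lists what remains open. Complete proofs are in the appendices.

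## 2 Related work

Predictor-corrector samplers were introduced in [2]. The idea of shortening the forward process through a better initialization appears in [5], and [1] gives general convergence guarantees for it. The dependence on the accuracy has since become polylogarithmic, through the first-order rejection sampling of Chen, Chewi, Daskalakis and Rakhlin [6]. The dependence of the total query count on the dimension and on the score error is now known up to logarithms [7, 8, 9]. The quantities studied here are among the logarithmic factors that these bounds leave undetermined.

The closest lower bounds concern Gaussian targets. Chewi et al. [10] treat them through matrix-vector queries. Zhou and Suzuki [11] construct two priors that differ in the sign of the determinant of a random $n\times n$ orthogonal matrix, and that induce the same average output for every algorithm with fewer than $n/2$ queries. Exact indistinguishability by means of a determinant is therefore already present in [11], and our lower bounds rest on the same principle. However, a Gaussian is identified by $d+1$ gradient queries, so Gaussian instances give nothing once $N>d$. Our instances are non-Gaussian and work for every pair $(d,N)$. They come with upper bounds of exactly the same order over the whole subgaussian class. Gaussian sampling with queries at several noise levels is studied in [12, 13].

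Our corrector accepts a Gaussian proposal with a probability computed from an estimate of the likelihood ratio. This device goes back to Bernoulli factories [14] and is used for diffusion models in [6, 8, 9]. Hankel determinants and the differentiation argument in Appendix B are classical tools for secant varieties, associated with Sylvester and Terracini; see [15].

## 3 Preliminaries

Let $X\sim p$ take values in $\mathbb R^d$. The forward process is the Ornstein–Uhlenbeck process $dX_t=-X_t\,dt+\sqrt2\,dB_t$ started at $X$, and $p_t$ is the law of $X_t$. As in [1], we write
$$\|X\|_{\rm SG}=\inf\{K>0:\mathbb E e^{\|X\|^2/K^2}\le2\},\qquad b(t)=\mathbb E_{p_t}\|\nabla\log p_t-s_\theta(t,\cdot)\|^2,$$
where $s_\theta$ is the score estimate. Throughout, $T_1\ge1$ and $\|X\|_{\rm SG}\le K$.

It is convenient to rescale. Set
$$\sigma=\sqrt{1-e^{-2T_1}}\in[\tfrac12,1],\qquad h=Ke^{-T_1}/\sigma,\qquad Y=X/K .$$
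The law $\rho$ of $X_{T_1}/\sigma$ is the law of $hY+G$, where $G$ is an independent standard Gaussian, with law $\gamma$. Let $\nu$ be the probability measure proportional to $e^{-h^2\|y\|^2/2}\,\mathrm{law}(Y)(dy)$. Then
$$\frac{d\rho}{d\gamma}(x)=\frac{e^{\Lambda(x)}}{\mathbb E e^{\Lambda(G)}},\qquad \Lambda(x)=L(hx),\qquad L(x)=\log\int e^{y\cdot x}\,d\nu(y).\tag{3.1}$$
Querying $s_\theta(T_1,\cdot)$ is equivalent to querying $\hat m(x)=x+\sigma s_\theta(T_1,\sigma x)$, and
$$\|\hat m-\nabla\Lambda\|_{L^2(\rho)}=\sigma\sqrt{b(T_1)}.$$

**Notation.** The vectors $G,G_0,G_1,\dots$ are independent standard Gaussians, and $\mathbf e_i$ are the coordinate vectors. We write $\mathrm{clip}_a$ for the projection of $\mathbb R$ onto $[-a,a]$, and $\rho(\phi)=\int\phi\,d\rho$. A *test function* is a $1$-Lipschitz function bounded by $1$.

List the multi-indices in $\mathbb N_0^d$ as $\beta_0=0,\beta_1=\mathbf e_1,\dots,\beta_d=\mathbf e_d,\dots$ in order of nondecreasing degree, and set
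$$S_d(N)=|\beta_1|+\dots+|\beta_N| .$$
Then $S_d(N)=N$ for $d\ge N$, and $S_d(N)\asymp_d N^{1+1/d}$ for fixed $d$.

## 4 The optimal error of a corrector with $N$ score evaluations

**Description of the model.** An *$N$-query corrector* is a measurable randomized algorithm that evaluates $s_\theta(T_1,\cdot)$ at no more than $N$ points on every run, and then returns a point with some law $q_0$. It knows the parameters of the problem. It may choose its queries adaptively, and its other computations are unrestricted.

**Assumptions.** We require that

- **(A1)** $s_\theta(T_1,\cdot)$ is Borel and $b(T_1)\le\varepsilon^2$;
- **(A2)** $\|X\|_{\rm SG}\le K$.

Let $\mathsf d$ be either $\mathrm{TV}$ or $W_2$; our theorems hold for both choices. The minimax error is
$$\mathcal E_d(N,T_1,\varepsilon)=\inf_{N\text{-query correctors}}\ \sup_{(p,s_\theta)\text{ satisfying (A1), (A2)}}\mathsf d(p_{T_1},q_0).$$

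**Performance of the best corrector.** Recall that $h\asymp Ke^{-T_1}$.

**Theorem 4.1.** *For all $d,N\ge1$ there is an integer $\ell_d(N)$ with the following property. For every $M\ge1$ there are $c,C,h_0>0$, depending only on $d,N,M$, such that*
$$c\,\big(h^{\ell_d(N)}+\varepsilon\big)\le\mathcal E_d(N,T_1,\varepsilon)\le C\,\big(h^{\ell_d(N)}+\varepsilon\big)\tag{4.1}$$
*whenever $h\le h_0$ and $h^M\le\varepsilon\le h$. The upper bound holds for all $0\le\varepsilon\le h$ and is attained with nonadaptive queries. Moreover:*

1. *$\ell_d(N)\ge4N$, with equality if $d\ge N$;*
2. *$\ell_1(N)=(N+1)^2$;*
3. *$S_d(N)+N+1\le\ell_d(N)\le4S_d(N)$ for all $d$ and $N$.*

Since $M$ is arbitrary, the barrier persists when the score error is much smaller than the sampling error. The hard instances have bounded support and Lipschitz score estimates, so they satisfy the standing assumptions of [1].

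The next result removes the score error and tracks the dimension.

**Theorem 4.2.** *For every $N\ge1$ there are $c_N,C_N>0$ such that, for all $d\ge1$ and $h\le1$,*
$$c_N\,h^{4S_d(N)}\le\mathcal E_d(N,T_1,0)\le C_N\,h^{4N}.\tag{4.2}$$
*In addition,*
$$\mathcal E_d(N,T_1,0)\ge\Big(\frac{h}{250\,(N+1)^6}\Big)^{4S_d(N)+1}.\tag{4.3}$$
*Both lower bounds hold for finitely supported targets. They remain valid if each query also returns the density of $p_{T_1}$, up to an unknown normalizing constant.*

For $d\ge N$, the two sides of (4.2) match up to constants independent of the dimension. The bound (4.3) applies at a fixed horizon. For fixed $d$ and $h$, it shows that accuracy $\delta\to0$ requires
$$N\gtrsim\Big(\frac{\log(1/\delta)}{\log\log(1/\delta)}\Big)^{d/(d+1)}\tag{4.4}$$
evaluations. If $d\ge\log(1/\delta)$, the exponent $d/(d+1)$ can be replaced by $1$, with a constant independent of $d$.

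### 4.1 Proof ideas

**The polynomials that $N$ queries can estimate.** Write the Taylor series of $\Lambda$ as $\sum_{|\alpha|\ge1}c_\alpha x^\alpha$. By (3.1), $c_\alpha=O(h^{|\alpha|})$. We therefore regard the $c_\alpha$ as variables of *weight* $|\alpha|$. Let $\mathcal R_w$ be the finite-dimensional space of polynomials in $c$ that are homogeneous of weight $w$. For a formal series, $[\,\cdot\,]_w$ and $[\,\cdot\,]_{<w}$ denote its parts of weight $w$ and of weight less than $w$. The density (3.1) has the formal expansion
$$\frac{e^{\Lambda(x)}}{\mathbb Ee^{\Lambda(G)}}=\sum_{w\ge0}g_w(x;c),\qquad g_0=1,$$
where $g_w$ is a polynomial in $x$ with coefficients in $\mathcal R_w$.

For $\omega=(v_i,z_i)_{i\le N}\in\mathbb R^{2dN}$, consider the linear combination of $N$ responses
$$\xi_\omega(c)=\sum_{i=1}^Nv_i\cdot\nabla\Lambda(z_i)=\sum_\alpha\xi_{\omega,\alpha}\,c_\alpha .$$
Let $V_N$ be the linear span of the polynomials $[\xi_\omega^{\,j}]_w$, over all $\omega$ and all $j,w\ge0$. We define
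$$\ell_d(N)=\inf\{w:\ g_w(x;\cdot)\notin V_N\text{ for some }x\}.\tag{4.5}$$

Elements of $V_N$ can be estimated from $N$ random queries, with a bias of arbitrarily high weight. Using such an estimate of $d\rho/d\gamma$ in one accept-reject step gives the upper bound.

**Proposition 4.3.** *Let $2\le\ell\le\ell_d(N)$ be an integer. There is a nonadaptive $N$-query corrector with error at most $C(h^\ell+\varepsilon)$ for $0\le\varepsilon\le h\le h_0$. Here $C$ and $h_0$ depend only on $d,N,\ell$.*

**From a missing polynomial to a hard prior.** If $g_w\notin V_N$, duality provides a differential operator in $c$ that annihilates the weight-$w$ part of $V_N$ but not $g_w$. Applying it to a bump function produces a signed measure on targets. Every $N$-query algorithm has average output zero under this measure, while the average target is of size $h^w$.

**Proposition 4.4.** *If $\ell_d(N)$ is finite, the lower bound in (4.1) holds.*

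**Computing the order.** Take $d=N=1$. Then
$$\Lambda'(z)^2=c_1^2+4c_1c_2\,z+(4c_2^2+6c_1c_3)\,z^2+\cdots.$$
Averaging over $z$ against suitable polynomials isolates $c_1^2$ and $c_1c_2$. It cannot separate $c_2^2$ from $c_1c_3$, so the first obstruction has weight four. In general, let $\underline\ell_d(N)\le\ell_d(N)$ be the least $w$ such that $\mathcal R_w\not\subset V_N$.

**Proposition 4.5.** *We have $\underline\ell_d(N)\ge\max\{4N,\ S_d(N)+N+1\}$ and $\underline\ell_1(N)\ge(N+1)^2$.*

In dimension one, the matching obstruction is a Hankel determinant. In general dimension we use the fourth power of
$$\Delta(z_0,\dots,z_N)=\det\big(z_i^{\beta_j}\big)_{0\le i,j\le N},\tag{4.6}$$
which has degree $4S_d(N)$. Among $N+1$ points chosen from $N$ query locations, two coincide, and there $\Delta^4$ vanishes to fourth order. Replacing $z$ by $e^{\eta z}$ turns the monomials into Laplace transforms of point masses. This gives the instances with exact scores in Theorem 4.2.

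## 5 Consequences for the two-stage sampler

Theorem 4.1 identifies the shortest forward process compatible with a given corrector budget.

**Corollary 5.1.** *Fix $d,N$ and $K\ge1$. As $\delta\to0$,*
$$\inf\{T_1\ge1:\mathcal E_d(N,T_1,\delta^2)\le\delta\}=\log K+\frac{\log(1/\delta)}{\ell_d(N)}+O_{d,N}(1).$$
*With exact scores and $d\ge N$, the infimum is $\log K+\frac1{4N}\log(1/\delta)+O_N(1)$.*

The deterministic reverse process of [1] cannot repair an initial error in total variation. For a Lipschitz score estimate, its flow map is a homeomorphism. The outputs started from $q_0$ and from $p_{T_1}$ are therefore at distance exactly $\mathrm{TV}(p_{T_1},q_0)$.

Our corrector can also precede the discretized stochastic reverse process. Suppose that $\nabla\log p_t$ is $L_1$-Lipschitz on $[0,T_1]$, with $L_1\ge1$. Run the exponential integrator with $N_1\ge T_1$ equal steps, and let $\widehat J_{\rm SM}$ be the Riemann sum of $b(t)$ on its grid. When started from $p_{T_1}$, this scheme has KL error $O(\widehat J_{\rm SM}+dL_1^2T_1^2/N_1)$; see [4] and [1, App. D]. Start it instead from our $q_0$, and call the output law $p_\theta$. If $\sqrt{b(T_1)}\le h\le h_0$, Pinsker's inequality and data processing give
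$$\mathrm{TV}(p,p_\theta)\lesssim\sqrt{\widehat J_{\rm SM}+\frac{dL_1^2T_1^2}{N_1}}+C_{d,N}\Big(h^{\ell_d(N)}+\sqrt{b(T_1)}\Big).\tag{5.1}$$

### 5.1 Comparison with previous results

1. In [1, Thm. 5.1], the bound for $N$ Langevin steps contains a term of order at least $\sqrt{d/N}$, which does not decrease with $T_1$. Without a corrector, the initial error is of order $e^{-T_1}$. The corrector term in (5.1) decays like $e^{-\ell_d(N)T_1}$, and no initialization does better.
2. Polylogarithmic guarantees such as those of [6] leave room for a number of corrector steps independent of the accuracy. The bound (4.4) excludes this at any fixed horizon, already for $d=1$ and with exact scores.
3. For $N>d$, Gaussian targets can be sampled exactly, so the constructions of [10, 11] give no obstruction. Theorem 4.1 determines the order in this range within a factor of four, and exactly for $d=1$.

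## 6 Concluding remarks

We have identified the optimal order of a corrector that uses the score at time $T_1$ and has a fixed budget on every run. The following points remain open: *(i)* the exact value of $\ell_d(N)$ for $2\le d<N$; *(ii)* whether $(N+1)^2$ remains optimal in dimension one when the scores are promised to be exact, where (4.2) only limits the order to $2N(N+1)$; *(iii)* the growth of our upper-bound constants with $N$, without which we cannot claim that (4.4) is sharp; *(iv)* the optimal order when queries at several times are allowed.

## References

[1] F. Pedrotti, J. Maas, M. Mondelli. Improved convergence of score-based diffusion models via prediction-correction. arXiv:2305.14164.

[2] Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, B. Poole. Score-based generative modeling through stochastic differential equations. ICLR, 2021.

[3] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. R. Zhang. Sampling is as easy as learning the score: theory for diffusion models with minimal data assumptions. ICLR, 2023.

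[4] H. Chen, H. Lee, J. Lu. Improved analysis of score-based generative modeling: user-friendly bounds under minimal smoothness assumptions. ICML, 2023.

[5] G. Franzese et al. How much is enough? A study on diffusion times in score-based generative models. Entropy, 2023.

[6] F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.

[7] Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.

[8] S. Wang, X. Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482.

[9] F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang, M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494.

[10] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. arXiv:2304.02599.

[11] H. Zhou, T. Suzuki. On complexity of Gaussian sampling. arXiv:2610.20492.

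[12] J. Liu. Smoothed score queries and the complexity of sampling. arXiv:2605.27769.

[13] C. Becker, T. Kargin, K. Hassibi, A. Ozdaglar, P. A. Parrilo. Elliptic sampling: optimal interpolant schedules for Gaussians and beyond. arXiv:2611.18542.

[14] M. S. Keane, G. L. O'Brien. A Bernoulli factory. ACM Trans. Model. Comput. Simul., 1994.

[15] J. M. Landsberg. *Tensors: Geometry and Applications.* AMS, 2012.

[16] R. Holley, D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. J. Stat. Phys., 1987.

[17] F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. J. Funct. Anal., 2000.

## A Auxiliary lemmas

We work in the rescaled coordinates and write $\hat\rho$ for the law of the output divided by $\sigma$. For every test function $\phi$,
$$\tfrac12|\rho(\phi)-\hat\rho(\phi)|\le\mathsf d(p_{T_1},q_0)\le\mathsf d(\rho,\hat\rho).\tag{A.1}$$
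If $\|Y\|\le4/5$ almost surely, then (A2) holds, because $e^{16/25}<2$. For any target satisfying (A2), we have
$$\int e^{\|y\|^2}d\nu\le2.\tag{A.2}$$
This follows from Chebyshev's association inequality, since $\nu$ reweights the law of $Y$ by a decreasing function of $\|y\|$.

The first lemma justifies the formal expansion.

**Lemma A.1.** *For $h\le1/4$ and $\ell\ge1$,*
$$\Big\|\frac{d\rho}{d\gamma}-\sum_{w<\ell}g_w(\cdot;c)\Big\|_{L^2(\gamma)}\le4(2h)^\ell .$$

*Proof.* For complex $|\theta|\le1/2$, let
$$f_\theta(x)=\frac{\int e^{\theta y\cdot x}d\nu}{\int e^{\theta^2\|y\|^2/2}d\nu},$$
so that $f_h=d\rho/d\gamma$. By Minkowski's inequality and (A.2), the numerator has $L^2(\gamma)$ norm at most $\int e^{\|y\|^2/4}d\nu\le2^{1/4}$. The denominator is within $2^{1/8}-1$ of $1$. Hence $\theta\mapsto f_\theta$ is holomorphic with values in $L^2(\gamma)$, and its norm is at most $2$. By Cauchy's estimate, its $w$-th Taylor coefficient has norm at most $2^{w+1}$. This coefficient, multiplied by $h^w$, is $g_w(\cdot;c)$. Summing over $w\ge\ell$ proves the claim. ∎

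Give dual variables $\xi_\alpha$ the weight $|\alpha|$, and let
$$\Xi_N=\{(\xi_{\omega,\alpha})_\alpha:\omega\in\mathbb R^{2dN}\},\qquad \Xi_0=\{0\}.$$
For a polynomial $D$ in these variables, $D(\partial)$ is obtained by substituting $\partial/\partial c_\alpha$ for $\xi_\alpha$.

**Lemma A.2.** *Every linear functional on $\mathcal R_w$ is $D(\partial)$ for a unique polynomial $D$ homogeneous of weight $w$. It annihilates $V_N\cap\mathcal R_w$ if and only if $D$ vanishes on $\Xi_N$.*

*Proof.* The pairing is diagonal and nondegenerate in the monomial bases, which gives the first claim. If $D_j$ is the part of $D$ of ordinary degree $j$, then $D(\partial)[\xi_\omega^{\,j}]_w=j!\,D_j(\xi_\omega)$. The set $\Xi_N$ is a cone, as one sees by scaling the $v_i$. Thus all the $D_j$ vanish on it exactly when $D$ does. ∎

The last lemma deals with adaptivity. It is used in both lower bounds.

**Lemma A.3.** *Consider instances indexed by $u$ in an open set $\Omega\subset\mathbb R^m$, with rescaled targets $\rho_u$ depending measurably on $u$. Suppose that a query at $z$ returns $O_zu$, where $O_z$ is a matrix. Let $D\ne0$ be a polynomial on the dual space that vanishes on the sum of the row spaces of $O_{z_1},\dots,O_{z_N}$, for all $z_1,\dots,z_N$. Then, for every $N$-query corrector, every test function $\phi$ and every nonzero $\psi\in C_c^\infty(\Omega)$,*
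$$\sup_{u\in\Omega}|\rho_u(\phi)-\hat\rho_u(\phi)|\ge\frac{\big|\int\rho_u(\phi)\,D(-\partial)\psi(u)\,du\big|}{\|D(-\partial)\psi\|_{L^1}}.$$

*Proof.* Put $\chi=D(-\partial)\psi$. It suffices to prove that $\int\hat\rho_u(\phi)\chi(u)\,du=0$.

Fix $z_1,\dots,z_N$. Choose linear coordinates $u=(u',u'')$ in which $\bigcap_i\ker O_{z_i}=\{u'=0\}$. The hypothesis says that $D(\xi',0)=0$, so every term of $\chi$ contains a derivative in $u''$. Hence $\chi$ integrates to zero over every translate of $\bigcap_i\ker O_{z_i}$.

Now fix the random seed of the algorithm. We may assume that it makes exactly $N$ queries and is defined on all responses. Let $a(u)$ be the value of $\phi$ at its output. For $u_0\in\mathbb R^m$, let $z_1,\dots,z_N$ be the queries made on $u_0$, and put
$$H_j(u_0)=u_0+\bigcap_{i\le j}\ker O_{z_i}.$$
On this affine space the first $j$ responses are constant, and hence so is the next query.

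We show by downward induction on $j$ that $\int_{H_j(u_0)}a\chi=0$ for every $u_0$. For $j=N$, the function $a$ is constant on $H_N(u_0)$, and $\chi$ integrates to zero there. For $j<N$, the sets $H_{j+1}(u)$ with $u\in H_j(u_0)$ are parallel and partition $H_j(u_0)$, so Fubini's theorem gives the step. Taking $j=0$ and averaging over the seed completes the proof. ∎

## B Proof of Theorem 4.1

*Proof of Proposition 4.3.* The coefficient $\xi_{\omega,\alpha}$ is a homogeneous polynomial of degree $|\alpha|$ in $\omega$. Therefore $[\xi_\omega^{\,j}]_w$ is the part of $[\xi_\omega^{\,j}]_{<\ell}$ of degree $w$ in $\omega$, for $w<\ell$.

Let $\omega$ be uniform on $[-1,1]^{2dN}$. Every linear functional on the polynomials of degree less than $\ell$ in $\omega$ is given by integration against a polynomial. Consequently, every $P\in V_N$ whose terms have weights in $\{1,\dots,\ell-1\}$ has a representation
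$$P(c)=\sum_{j=1}^{\ell-1}\mathbb E_\omega\big[a_j(\omega)\,[\xi_\omega(c)^j]_{<\ell}\big]\tag{B.1}$$
with polynomials $a_j$. By (4.5), this applies to each coefficient in $x$ of $\sum_{1\le w<\ell}g_w$. We obtain polynomials $a_j(x,\omega)$ such that $W^*=\sum_ja_j(x,\omega)[\xi_\omega^{\,j}]_{<\ell}$ satisfies
$$\mathbb E[W^*\mid x]=\sum_{1\le w<\ell}g_w(x;c).\tag{B.2}$$

Write $W(t)=\sum_{j=1}^{\ell-1}a_j(x,\omega)t^j$. The corrector is the following.

1. Draw $x\sim\gamma$ and $\omega$ independently, and compute $\hat\xi=\sum_iv_i\cdot\hat m(z_i)$.
2. Set $\hat W=\mathrm{clip}_{1/2}\,W(\mathrm{clip}_1\hat\xi)$.
3. Return $x$ with probability $\frac12+\hat W$. Otherwise return a fresh sample from $\gamma$.

With $A(x)=\mathbb E[\hat W\mid x]$, its output satisfies
$$\frac{d\hat\rho}{d\gamma}=1+A-\gamma(A).\tag{B.3}$$

To analyze it, let $\zeta(\theta)=\theta\sum_iv_i\cdot\nabla L(\theta z_i)$. Then $\xi=\zeta(h)$ is the value of $\hat\xi$ for the exact score. Also, $[\xi_\omega^{\,j}]_{<\ell}$ is the Taylor polynomial of $\zeta^j$ of degree $\ell-1$, evaluated at $h$. By (A.2), each derivative of $L$ is bounded on the unit ball, uniformly over the targets. For small $h$, Taylor's formula gives
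$$\|\xi\|_{4\ell}\le Ch,\qquad\big\|\xi^j-[\xi_\omega^{\,j}]_{<\ell}\big\|_4\le Ch^\ell\quad(1\le j<\ell),\tag{B.4}$$
where the norms are taken over the randomness of the algorithm.

We compare $\hat W$ with $W^*$ in three steps.

- *Score error.* Since $\mathbb P(\|Y\|\le2)\ge1/2$, the density of $\rho$ is at least some $c_d>0$ on $[-1,1]^d$. Thus $\|\hat\xi-\xi\|_2\le C\varepsilon$. On $[-1,1]$, the Lipschitz constant of $W$ is bounded by a polynomial in $\|x\|$, and $x$ is independent of $\omega$. Replacing $\hat\xi$ by $\xi$ therefore costs at most $C\varepsilon$ in $L^2$.
- *Clipping.* We have $|W(\mathrm{clip}_1\xi)|\le|\xi|\sum_j|a_j|$ and $|t-\mathrm{clip}_{1/2}t|\le|2t|^\ell$. Moreover, $|(\mathrm{clip}_1\xi)^j-\xi^j|\le|\xi|^\ell$. By Hölder's inequality and (B.4), removing both clippings costs at most $Ch^\ell$.
- *Truncation.* By the second bound in (B.4), $\|W(\xi)-W^*\|_2\le Ch^\ell$.

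Hence $\|\hat W-W^*\|_2\le C(h^\ell+\varepsilon)$. By (B.2) and Lemma A.1, a bound of the same order holds for $\|1+A-d\rho/d\gamma\|_{L^2(\gamma)}$, and therefore for $|\gamma(A)|$. Now (B.3) gives
$$\Big\|\frac{d\hat\rho}{d\gamma}-\frac{d\rho}{d\gamma}\Big\|_{L^2(\gamma)}\le C(h^\ell+\varepsilon),$$
which proves the claim in total variation.

Since $|A|\le1/2$, we have $1/4\le d\hat\rho/d\gamma\le2$ for small $h$. By the Holley–Stroock perturbation principle [16], $\hat\rho$ satisfies a log-Sobolev inequality with constant $1/8$, in the normalization where $\gamma$ has constant $1$. The Otto–Villani theorem [17] then gives $W_2^2(\rho,\hat\rho)\le16\,D_{\rm KL}(\rho\|\hat\rho)$. Finally, $D_{\rm KL}(\rho\|\hat\rho)\le\chi^2(\rho\|\hat\rho)\le4C^2(h^\ell+\varepsilon)^2$. ∎

*Proof of Proposition 4.4.* The deterministic choices $hY=0$ and $hY=\frac\varepsilon2\mathbf e_1$ both satisfy (A1) and (A2) with $\hat m=0$. Their noised laws are at distance at least $c\varepsilon$. This proves $\mathcal E_d\ge c\varepsilon/2$.

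Let $\ell=\ell_d(N)$. By (4.5) and Lemma A.2, there is a polynomial $D$ of weight $\ell$ that vanishes on $\Xi_N$ and for which
$$R(x)=D(\partial)g_\ell(x;\cdot)$$
is a nonzero polynomial in $x$. Choose a test function $\phi$ with $\gamma(\phi R)\ne0$.

Put $n=\max\{\ell,\lceil M\rceil\}$, and let $\lambda$ be the uniform law on the centered ball of radius $4/5$. Consider the measures $\nu=(1+P)\lambda$, where $P$ is a polynomial of degree at most $n$ with $\lambda(P)=0$ and $|P|<1$ on the closed ball. The map from $P$ to the moments of $\nu$ of orders $1,\dots,n$ is affine and injective between spaces of equal dimension. Its image is therefore open.

These moments are related to the Taylor coefficients $u=(u_\alpha)_{1\le|\alpha|\le n}$ of $L$ by a polynomial bijection with polynomial inverse. We thus obtain measures $\nu_u$ indexed by a bounded open set $\Omega$, which does not depend on $h$. Let $Y$ have law proportional to $e^{h^2\|y\|^2/2}\nu_u(dy)$. It satisfies (A2), and its tilted law is $\nu_u$.

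Let $L_u^{\le n}(z)=\sum_\alpha u_\alpha z^\alpha$, let $\Pi$ be the projection onto the unit ball, and take the Lipschitz estimate
$$\hat m_u(x)=h\,\nabla L_u^{\le n}\big(\Pi(hx)\big).$$
The derivatives of $L$ of orders $1,\dots,n+1$ are cumulants of measures on a fixed ball, so they are bounded on all of $\mathbb R^d$. It follows that
$$\|\hat m_u(x)-\nabla\Lambda(x)\|\le Ch^{n+1}\|x\|^n.$$
Indeed, this is Taylor's formula if $\|hx\|\le1$, and otherwise both vectors are $O(h)$. Hence $\sqrt{b(T_1)}\le Ch^{n+1}\le\varepsilon$ for small $h$, and (A1) holds.

The responses are linear in $u$, and every linear combination of $N$ of them has the form $\xi_\omega(u)$. So Lemma A.3 applies. Fix $\psi\in C_c^\infty(\Omega)$ with integral one. By Lemma A.1, uniformly in $u$,
$$\rho_u(\phi)=\sum_{w\le\ell}h^w\,\gamma\big(\phi\,g_w(\cdot;u)\big)+O(h^{\ell+1}).$$
The operator $D(\partial)$ annihilates polynomials of weight less than $\ell$. Integration by parts gives
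$$\int\rho_u(\phi)\,D(-\partial)\psi\,du=h^\ell\,\gamma(\phi R)+O(h^{\ell+1}).$$
Lemma A.3 and (A.1) now yield $\mathcal E_d\ge ch^\ell$ for small $h$. ∎

*Proof of Proposition 4.5.* We first prove that $\underline\ell_d(N)\ge4N$. Split $\xi_\omega$ into the contributions of the last query and of the other queries. Scale $v_N$, and separately the pair $(v_N,z_N)$, and extract the coefficients of the scaling parameters. This shows that
$$V_1\cdot V_{N-1}\subset V_N.\tag{B.5}$$

For a single query, write
$$\xi=v\cdot\nabla\Lambda(z)=\mathsf A(v)+\mathsf B(v,z)+\mathsf C(v,z,z)+\cdots.$$
Here $\mathsf A,\mathsf B,\mathsf C$ are symmetric multilinear forms. Their entries are nonzero multiples of the variables of weights $1,2,3$, which we call variables of types $\mathsf A,\mathsf B,\mathsf C$. The polynomials $[\xi]_w$ span all single variables. The polynomials $[\xi^j]_j=\mathsf A(v)^j$ span all monomials of type $\mathsf A^j$. Up to terms containing a variable of weight at least four,
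$$[\xi^2]_3=2\mathsf{AB},\qquad[\xi^2]_4=\mathsf B^2+2\mathsf{AC},\qquad[\xi^2]_5=2\mathsf{BC},\qquad[\xi^2]_6=\mathsf C^2,\tag{B.6}$$
and the first two identities are exact.

Substitute $v=b+sa$ and $z=b+ta$, with $a,b\in\mathbb R^d$. Let a subscript $i$ mean that $i$ arguments equal $a$ and the others equal $b$. Then
$$\begin{aligned}
\mathsf A&=\mathsf A_0+s\mathsf A_1,\\
\mathsf B&=\mathsf B_0+(s+t)\mathsf B_1+st\,\mathsf B_2,\\
\mathsf C&=\mathsf C_0+(s+2t)\mathsf C_1+(2st+t^2)\mathsf C_2+st^2\mathsf C_3 .
\end{aligned}$$
Writing $\langle s^it^j\rangle$ for the extraction of a coefficient, we find
$$\begin{aligned}
(\langle s\rangle-\langle t\rangle)\,\mathsf{AB}&=\mathsf A_1\mathsf B_0,&
(\langle st\rangle-2\langle s^2\rangle)\,\mathsf B^2&=2\mathsf B_2\mathsf B_0,\\
(\langle st\rangle-2\langle t^2\rangle+\langle s^2\rangle)\,\mathsf{BC}&=\mathsf B_2\mathsf C_0,&
(\langle st^2\rangle-\tfrac52\langle t^3\rangle)\,\mathsf C^2&=2\mathsf C_3\mathsf C_0 .
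\end{aligned}\tag{B.7}$$
In each right-hand side, one factor depends only on $a$ and the other only on $b$. By polarization, these expressions span all monomials of the corresponding type. In particular, $V_1$ contains all monomials of type $\mathsf{AB}$, and hence all polynomials of weight at most three. This settles $N=1$.

Let $J$ be the ideal generated by the elements of $V_1$ that are homogeneous of weight at least four. It contains all variables of weight at least four. By the preceding discussion, it also contains all monomials of types $\mathsf A^4$, $\mathsf{BC}$ and $\mathsf C^2$. By (B.6) and (B.7), every monomial of type $\mathsf B^2$ is congruent modulo $J$ to a combination of monomials of type $\mathsf{AC}$. Apply this last relation until at most one factor of type $\mathsf B$ is left. We conclude that $\mathcal R_w$ is spanned by $J\cap\mathcal R_w$ and by monomials of types
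$$\mathsf A^i,\qquad\mathsf A^i\mathsf B,\qquad\mathsf A^i\mathsf C\qquad(i\le3).$$
These monomials lie in $V_1\cdot V_1\subset V_2$.

Let $N\ge2$ and $w<4N$. An element of $J\cap\mathcal R_w$ is a sum of products of an element of $V_1$ with a polynomial of weight less than $4(N-1)$. By induction and (B.5), it lies in $V_N$. Thus $\mathcal R_w\subset V_N$, and $\underline\ell_d(N)\ge4N$.

We turn to the other two bounds, for which we may assume that $\underline\ell_d(N)$ is finite. By Lemma A.2, it is the least weight of a nonzero weight-homogeneous polynomial that vanishes on $\Xi_N$. In particular, $\underline\ell_d(0)=1$. Let $D$ be such a polynomial of least weight, put $D_\alpha=\partial D/\partial\xi_\alpha$, and define
$$R_\omega(z)=\sum_{|\alpha|\ge1}D_\alpha(\xi_\omega)\,z^\alpha .$$
Differentiating the identity $D(\xi_\omega)=0$ with respect to $v_i$ and to $z_i$ gives
$$\nabla R_\omega(z_i)=0,\qquad\nabla^2R_\omega(z_i)\,v_i=0\qquad(1\le i\le N).\tag{B.8}$$

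If $v_N=0$, then $R_\omega$ does not depend on $z_N$, and the first identity forces $R_\omega=0$. So every $D_\alpha$ vanishes on $\Xi_{N-1}$. A nonzero $D_\alpha$ has weight $\underline\ell_d(N)-|\alpha|$, and therefore
$$\deg R_\omega\le\underline\ell_d(N)-\underline\ell_d(N-1)\quad\text{for every }\omega.$$
By minimality of $D$, a nonzero $D_\alpha$ does not vanish identically on $\Xi_N$. Hence $R_\omega$ is nonconstant for almost every $\omega$.

If $d=1$, take such an $\omega$ with distinct $z_i$ and nonzero $v_i$. By (B.8), $R_\omega'$ has $N$ double zeros, so $\deg R_\omega\ge2N+1$.

For general $d$, take $\omega$ so that, in addition, the matrix $(z_i^{\beta_j})_{1\le i\le N,\,0\le j<N}$ is invertible. Its columns include all monomials of degree less than $|\beta_N|$. Some partial derivative of $R_\omega$ is a nonzero polynomial that vanishes at every $z_i$, so it has degree at least $|\beta_N|$. Thus $\deg R_\omega\ge|\beta_N|+1$.

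Summing these lower bounds on the increments of $\underline\ell_d$ completes the proof. ∎

*Proof of Theorem 4.1.* The lower bound in (4.2) is proved in Appendix C from Lemma A.3, independently of the present appendix. Comparing it with Proposition 4.3 as $h\to0$ gives $\ell_d(N)\le4S_d(N)<\infty$. Propositions 4.3–4.5 then give (4.1), items 1 and 3, and the inequality $\ell_1(N)\ge(N+1)^2$.

For the reverse inequality, let $d=1$ and
$$D(\xi)=\det\Big(\frac{\xi_{i+j+1}}{i+j+1}\Big)_{0\le i,j\le N}.$$
This polynomial has weight $w=(N+1)^2$. On $\Xi_N$, the entries of the matrix are $\sum_{l=1}^Nv_lz_l^{i+j}$. The matrix then has rank at most $N$, so $D$ vanishes on $\Xi_N$.

The part of $g_w$ of degree $w$ in $x$ is $[e^{\Lambda(x)}]_w$, and
$$D(\partial)[e^{\Lambda(x)}]_w=x^w\det\Big(\frac1{i+j+1}\Big)_{0\le i,j\le N}.$$
The last determinant is the Gram determinant of $1,t,\dots,t^N$ in $L^2[0,1]$, so it is positive. By Lemma A.2, $g_w(x;\cdot)\notin V_N$ for some $x$. Hence $\ell_1(N)\le(N+1)^2$. ∎

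## C Proof of Theorem 4.2

### The dimension-free upper bound

We restrict $\Lambda$ to a random subspace whose dimension depends only on $N$. Let $\ell=4N$ and draw $x\sim\gamma$. Let $U$ be the $d\times\ell$ matrix with columns $x,G_1,\dots,G_{\ell-1}$, indexed from $0$. Put $\tilde\Lambda(a)=\Lambda(Ua)$ for $a\in\mathbb R^\ell$, and let $\tilde c$ be its Taylor coefficients. Each $\tilde c_\alpha$ is a linear combination of the variables $c$ of weight $|\alpha|$.

Let $P(\tilde c)$ consist of the terms of weights $1,\dots,\ell-1$ in
$$e^{\tilde\Lambda(\mathbf e_0)}\sum_{j=0}^{\ell-1}\prod_{i=1}^j\big(1-e^{\tilde\Lambda(\mathbf e_i)}\big).$$
The polynomial $P$ depends only on $N$. With $Z=\mathbb Ee^{\Lambda(G)}$, we have the formal identity $Z^{-1}=\sum_j(1-Z)^j$, in which the $j$-th term has weight at least $j$. By independence of the $G_i$,
$$\mathbb E[P(\tilde c)\mid x]=\sum_{1\le w<\ell}g_w(x;c).$$

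By Proposition 4.5 in dimension $\ell$, the polynomial $P$ has a representation (B.1). Its coefficients $a_j(\omega)$ are bounded in terms of $N$ alone. Run the corrector of Appendix B with these coefficients and with
$$\hat\xi=\xi=\sum_{i=1}^N(Uv_i)\cdot\nabla\Lambda(Uz_i).$$
This uses $N$ queries, and (B.2) holds. There is no score error, and Lemma A.1 is dimension-free. It therefore remains to prove (B.4) with constants independent of $d$.

Now $\zeta(\theta)=\theta\sum_i(Uv_i)\cdot\nabla L(\theta Uz_i)$. The derivatives of $\zeta^j$ of order at most $\ell$ are fixed polynomials in $\theta$ and in the ratios
$$\frac{\int(y\cdot Uv_i)^a\,(y\cdot Uz_i)^b\,e^{\theta y\cdot Uz_i}\,d\nu}{\int e^{\theta y\cdot Uz_i}\,d\nu},\qquad a\le1,\quad b\le\ell .$$
For fixed $y$ and $\omega$, the variables $y\cdot Uv_i$ and $y\cdot Uz_i$ are centered Gaussians with variance at most $\ell\|y\|^2$. Let $q\ge1$ and $q\ell\theta^2\le1/2$. By the inequalities of Minkowski and Hölder, and by (A.2), the $L^q$ norm of the numerator is at most
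$$C_{N,q}\int\|y\|^{a+b}e^{q\ell\theta^2\|y\|^2}d\nu\le C'_{N,q}.$$
By Jensen's inequality, the reciprocal of the denominator is at most $e^{-\theta\bar y\cdot Uz_i}$, where $\bar y=\int y\,d\nu$ has norm at most $1$. Its $L^q$ norm is thus also bounded independently of $d$.

Take $q$ large in terms of $N$. Hölder's inequality and Taylor's formula with integral remainder give (B.4) for $h\le h_0(N)$. For $h_0(N)<h\le1$, returning a Gaussian sample has error at most $1$, and we enlarge $C_N$ accordingly.

### The lower bounds

Put $k=N+1$, $S=S_d(N)$, $r=|\beta_N|\le N$ and $\eta=h/(5r)$. Let $\mathcal A$ be the set of sums of four elements of $\{\beta_0,\dots,\beta_N\}$, with repetitions allowed. Then $|\mathcal A|\le k^4$. For $u\in(0,\infty)^{\mathcal A}$, define
$$\Phi_u(x)=\sum_{\alpha\in\mathcal A}u_\alpha e^{\eta\alpha\cdot x},\qquad Z_u=\gamma(\Phi_u),\qquad\rho_u=\Phi_u\gamma/Z_u .$$
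This is the law of $hY+G$, where $Y$ equals $\alpha/(5r)$ with probability $u_\alpha e^{\eta^2\|\alpha\|^2/2}/Z_u$. We have $\|Y\|\le4/5$, so (A2) holds. Note also that $1\le e^{\eta^2\|\alpha\|^2/2}\le1.4$.

Let a query at $z$ return $(\Phi_u(z),\nabla\Phi_u(z))$. This response is linear in $u$. It determines the exact score and an unnormalized density.

**The annihilating operator.** With $\Delta$ as in (4.6), and exponentials taken coordinatewise, write
$$F(z_0,\dots,z_N)=\Delta(e^{\eta z_0},\dots,e^{\eta z_N})^4=\sum_{\alpha_0,\dots,\alpha_N\in\mathcal A}f_{\alpha_0\dots\alpha_N}\prod_{i=0}^Ne^{\eta\alpha_i\cdot z_i}.$$
The function $F$ is symmetric and nonnegative, and $\sum|f_{\alpha_0\dots\alpha_N}|\le(k!)^4$. Set
$$D(\xi)=\sum f_{\alpha_0\dots\alpha_N}\,\xi_{\alpha_0}\cdots\xi_{\alpha_N}.$$

A linear combination of $N$ responses has the form
$$u\mapsto\sum_{l=1}^N\big(a_l\Phi_u(y_l)+v_l\cdot\nabla\Phi_u(y_l)\big).$$
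The value of $D$ at this functional is obtained by applying the same combination of evaluations and derivatives to each of the $k$ arguments of $F$. In every resulting term, two arguments, say $z_i$ and $z_j$, are evaluated at the same point $y_l$. Since $\Delta$ vanishes on $\{z_i=z_j\}$, all derivatives of $F$ of order at most three vanish there. At most two derivatives fall on $z_i$ and $z_j$, and the other derivatives are tangent to this subspace. Hence every term is zero, and Lemma A.3 applies.

**Its action on the target.** Define
$$Q=\mathbb EF(G_0,\dots,G_N),\qquad\pi_\eta(\phi)=Q^{-1}\,\mathbb E[\phi(G_0)F(G_0,\dots,G_N)].$$
The quantity $\rho_u(\phi)=\gamma(\phi\Phi_u)/Z_u$ is a ratio of two linear functions of $u$. When it is differentiated $k$ times, at most one derivative falls on the numerator. By the symmetry of $F$,
$$D(\partial)\rho_u(\phi)=(-1)^N\,k!\,Z_u^{-k}\,Q\,\big(\pi_\eta(\phi)-\rho_u(\phi)\big).\tag{C.1}$$

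We claim that $Q\ge\eta^{4S}$. Every monomial of degree less than $|\beta_j|$ precedes $z^{\beta_j}$ in our list. So $\Delta$ is unchanged if terms of lower degree are added to $z^{\beta_j}$. This has two consequences. First, $\Delta$ is invariant under a common translation of its arguments. Second, replacing the monomials by falling factorials makes the matrix at $(\beta_0,\dots,\beta_N)$ triangular, so that $\Delta(\beta_0,\dots,\beta_N)=\prod_j\beta_j!$.

The Hermite polynomials satisfy $\mathbb E[H_\beta(G)e^{a\cdot G}]=a^\beta e^{\|a\|^2/2}$ and $\mathbb EH_\beta(G)^2=\beta!$. By multilinearity of the determinant,
$$\mathbb E\Big[\Delta(e^{\eta G_0},\dots,e^{\eta G_N})\prod_iH_{\beta_i}(G_i)\Big]=\eta^S\prod_j\beta_j!\,e^{\eta^2\|\beta_j\|^2/2}.$$
The Cauchy–Schwarz inequality gives $\mathbb E\,\Delta(e^{\eta G_0},\dots,e^{\eta G_N})^2\ge\eta^{2S}$. The claim follows from Jensen's inequality.

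**The prior.** For $j\in\{0,1\}$, let $\Omega_j$ be the unit box on which $u_{\beta_j}\in[100k^5,100k^5+1]$ and all other coordinates lie in $[1,2]$. On both boxes, $Z_u\le150k^5$.

Convolve $k$ uniform densities on $[0,1/(2k)]$ with a smooth density supported in $[0,1/2]$. The result is a smooth density on $[0,1]$ whose $i$-th derivative has $L^1$ norm at most $(4k)^i$ for $i\le k$. Let $\psi$ be the product of translates of this density that is supported on $\Omega_j$. Then
$$\|D(-\partial)\psi\|_{L^1}\le(k!)^4(4k)^k .$$

Suppose that, for some test function $\phi$, the difference $\pi_\eta(\phi)-\rho_u(\phi)$ has constant sign and modulus at least $\kappa$ on one of the two boxes. Integrating by parts in Lemma A.3, and using (C.1) and (A.1), we obtain
$$\mathcal E_d(N,T_1,0)\ge\frac{\kappa\,k!\,\eta^{4S}}{2\,(150k^5)^k\,(k!)^4\,(4k)^k}\ge\frac\kappa2\,(600k^9)^{-k}\,\eta^{4S}.\tag{C.2}$$

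**Proof of (4.3).** Take $\phi(x)=\sin x_1$, so that $\rho_u(\phi)=e^{-1/2}\,\mathbb E\sin(hY_1)$. Here $0\le hY_1\le4r\eta\le4/5$. On $\Omega_j$, we have $hY=\eta\beta_j$ with probability at least $1-0.03/k$. Therefore $\mathbb E\sin(hY_1)\le0.12\,\eta$ on $\Omega_0$, and $\mathbb E\sin(hY_1)\ge0.95\,\eta$ on $\Omega_1$.

The values of $\rho_u(\phi)$ on the two boxes are thus separated by at least $\eta/2$. Since $\pi_\eta(\phi)$ does not depend on $u$, (C.2) holds with $\kappa=\eta/4$. The inequalities $2k\le4S+1$, $r\le k$ and $8\le2^{4S+1}$ then give (4.3).

**Proof of the lower bound in (4.2).** By translation invariance and homogeneity,
$$\eta^{-4S}F(z_0,\dots,z_N)=\Delta\Big(\frac{e^{\eta z_0}-1}{\eta},\dots,\frac{e^{\eta z_N}-1}{\eta}\Big)^4 .$$
As $\eta\to0$, this converges to $\Delta^4$. The convergence is dominated, because $|e^{\eta t}-1|/\eta\le|t|e^{|t|}$. Hence $\pi_\eta$ converges in total variation to the law $\pi_0$ of $G_0$ under the Gaussian measure reweighted by $\Delta^4$.

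Gaussian integration by parts and Euler's identity give
$$\mathbb E\Big[\Delta^4\sum_{i=0}^N\|G_i\|^2\Big]=(kd+4S)\,\mathbb E\Delta^4 .$$
So $\pi_0$ has second moment $d+4S/k$, and $\pi_0\ne\gamma$. Choose a test function with $\pi_0(\phi)\ne\gamma(\phi)$. Since $|\rho_u(\phi)-\gamma(\phi)|\le h$, the bound (C.2) holds for all small $h$ with $\kappa$ independent of $h$. The remaining values of $h\le1$ are covered by (4.3).

For $d\ge N$, the construction involves only the first $N$ coordinates, and we can use the test function chosen for $d=N$. Only the finitely many cases $d\le N$ then matter, so the constant depends on $N$ alone. ∎

## D Proof of Corollary 5.1

Write $\ell=\ell_d(N)$, and take $c,C$ from Theorem 4.1 with $M=2\ell+1$. If $h^\ell=\delta/(2C)$ and $\delta$ is small, the upper bound gives $\mathcal E_d(N,T_1,\delta^2)\le\delta$.

Conversely, suppose that $h^\ell\ge2\delta/c$. Decreasing $K$ shrinks the class of targets, so we may assume that equality holds. For small $\delta$ we then have $h\le h_0$ and $h^M\le\delta^2\le h$. The lower bound gives $\mathcal E_d(N,T_1,\delta^2)\ge2\delta$.

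Since $Ke^{-T_1}\le h\le2Ke^{-T_1}$, the first claim follows. The second follows in the same way from (4.2). ∎
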